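# A quadratic number of aggregated transitivity constraints suffices for the clique partitioning problem

Claude

*Autonomous unpublished manuscript*

**Abstract** The clique partitioning problem asks for a partition of an edge-weighted complete graph on $n$ vertices that maximizes the weight inside the parts. Its standard integer linear programming formulation has $3\binom n3$ transitivity constraints. Miyauchi and Sukegawa (Optim Lett 9:199–207, 2015) and later authors found classes of these constraints that can be removed without changing the optimal solutions. We show that adding constraints together saves a further factor of order $n$ in the worst case, with no new variables. At most $8n(n-1)$ explicit combinations, with integer multipliers below $4n$, have exactly the same 0-1 solutions as the standard system. For multipliers in $\{0,\dots,W\}$, the least number of combinations with this property is $\Theta(n^2(1+\log n/\log(W+1)))$, and it equals $\binom n2$ when $n\ge6$ and $W\ge n^{10}$. The linear programming bound can be retained with at most $\binom n2$ further constraints, found by solving linear programs. We also determine the limit of removal alone. For nonzero weights, one third of the transitivity constraints can always be removed, and no larger constant fraction can be guaranteed.

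**Keywords** Graph partitioning · Integer linear programming · Transitivity constraints · Constraint aggregation

## 1 Introduction

The clique partitioning problem (CPP) is a basic NP-hard model of clustering, which includes correlation clustering and modularity maximization. An instance is a complete graph $G=(V,E,c)$ with $V=\{1,\dots,n\}$, $n\ge3$, and weights $c:E\to\mathbb R$ of arbitrary signs. The task is to partition $V$ so that the edges inside the parts have the largest total weight.

The standard formulation is due to Grötschel and Wakabayashi [9]. It has a variable $x_{ij}=x_{ji}$ for each edge, indicating whether $i$ and $j$ share a part. With $g_{ijk}(\boldsymbol x)=x_{ij}+x_{jk}-x_{ik}-1$, it reads

$$
\begin{array}{lll}
\text{(P): max.}&\displaystyle\sum_{i<j}c_{ij}x_{ij}\\
\text{s. t.}&g_{ijk}(\boldsymbol x)\le0&\text{for all distinct }i,j,k\in V,\\
&x_{ij}\in\{0,1\}&\text{for all }\{i,j\}\in E.
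\end{array}
$$

We write $T(i,j,k)=T(k,j,i)$ for the *transitivity constraint* $g_{ijk}(\boldsymbol x)\le0$. Its *center* is $j$, and its *legs* are $\{i,j\}$ and $\{j,k\}$. Each triple of vertices carries three such constraints, so (P) grows quickly with $n$. Its linear programming relaxation is denoted by $(\overline{\mathrm P})$.

Extending work of Dinh and Thai [6] on modularity, Miyauchi and Sukegawa [14] considered the formulation (RP), which keeps $T(i,j,k)$ only when $c_{ij}\ge0$ or $c_{jk}\ge0$. They proved that (RP) has the same optimal solutions as (P), and likewise for the two relaxations. Miyauchi, Sonobe and Sukegawa [13] made these conditions strict at the price of a postprocessing step. Koshimura et al. [11] showed that it is enough to test the sign of one prescribed edge. Recently, Sukegawa [16] proved that the constraints with $c_{ij}+c_{jk}\ge0$ suffice in (P), and asked for a formulation that becomes small when many weights are positive. Nguyen et al. [15] gave a related reduction for sparse graphs. In the worst case, each of these rules keeps every constraint. Subcubic models are available if extra variables encode the labels of the parts [2], but here we use only the variables of (P).

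In this paper, we reduce the number of constraints from cubic to quadratic for all instances. An *aggregated constraint* is a nonnegative linear combination of transitivity constraints, and the coefficients of the combination are its *multipliers*. A system of linear inequalities is a *description* if its 0-1 solutions are exactly the feasible solutions of (P). A description therefore gives the correct optimal solutions for every weight function, even in the presence of side constraints. Let $a(n,W)$ be the least size of a description by aggregated constraints with multipliers in $\{0,\dots,W\}$. For $n\ge6$ and integers $W\ge1$, we prove

$$
a(n,W)=\Theta\!\left(n^2\Bigl(1+\frac{\log n}{\log(W+1)}\Bigr)\right),
\qquad a(n,W)=\binom n2\ \text{ if }W\ge n^{10}.\tag{1}
$$

The upper bound in the first statement comes from an explicit construction. With exponentially large multipliers, we also obtain a formulation that has the optimal solutions of (P) and at most $2/(n-2)$ times as many constraints as (RP), on every instance.

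No rule that only removes constraints can achieve such a saving. We show that $2\binom n3$ transitivity constraints suffice whenever the weights are nonzero. We then construct instances with nonzero weights that need $(2-o(1))\binom n3$ of them merely to preserve the optimal value.

Aggregation itself is classical; see Glover [8] and Chvátal and Hammer [4]. Our construction compares sets through their characteristic polynomials, as in set reconciliation [12], and makes the comparison linear by discrete logarithms, as in Bose and Chowla [3]. The lower bounds for descriptions use the hiding-set idea of Kaibel and Weltge [10] and the counting argument of Erdős [7]. The operation in Lemma 4 is a fractional form of the pivot step of Ailon, Charikar and Newman [1].

## 2 Main results

For $\boldsymbol x\in\{0,1\}^E$, let $H$ be the graph on $V$ formed by the edges with $x_{ij}=1$. Then $\boldsymbol x$ is feasible for (P) if and only if $H$ is a disjoint union of cliques. On a triple containing exactly two edges of $H$, the three functions $g$ take the values $1,-1,-1$. On any other triple they are all nonpositive. Feasible solutions of (P) satisfy every aggregated constraint, so only the converse has to be checked below.

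### 2.1 Aggregated constraints in integer linear programming formulation

We define *blocks* recursively. The set $V$ is a block, and each block $B$ with $|B|\ge2$ is split into two blocks $B'$ and $B''$ of sizes $\lceil|B|/2\rceil$ and $\lfloor|B|/2\rfloor$.

By Bertrand's postulate there is a prime $p$ with $2n<p<4n$. Fix a primitive root $\gamma$ modulo $p$. For $1\le z\le2n$, define $\operatorname{ind}(z)\in\{0,\dots,p-2\}$ by $\gamma^{\operatorname{ind}(z)}\equiv z\pmod p$. Given an integer $W\ge1$, put

$$
\ell=\left\lceil\frac{\log(4n)}{\log(W+1)}\right\rceil,
$$

and let $\operatorname{ind}_1(z),\dots,\operatorname{ind}_\ell(z)$ be the digits of $\operatorname{ind}(z)$ in base $W+1$.

For distinct vertices $i,j$ of a block $B$, let $\mathcal F(B,\{i,j\})$ consist of the following $2+2\ell$ functions on $B$:

- the indicator functions of $B'$ and $B''$;
- the functions $k\mapsto\operatorname{ind}_h(i+k)$ and $k\mapsto\operatorname{ind}_h(j+k)$ for $h=1,\dots,\ell$.

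Our first formulation is

$$
\begin{array}{lll}
(\mathrm{AP}_W)\text{: max.}&\displaystyle\sum_{i<j}c_{ij}x_{ij}\\
\text{s. t.}&\displaystyle\sum_{k\in B\setminus\{i,j\}}w(k)\,g_{ijk}(\boldsymbol x)\le0&\text{for all }B,\ (i,j),\ w,\\
&x_{ij}\in\{0,1\}&\text{for all }\{i,j\}\in E.
\end{array}
$$

Here $B$ ranges over the blocks, $(i,j)$ over the ordered pairs of distinct vertices of $B$, and $w$ over $\mathcal F(B,\{i,j\})$. Since $p<4n$, the formulation can be written down deterministically in polynomial time.

Fix a feasible solution $\boldsymbol x$ of $(\mathrm{AP}_W)$ and a block $B$ with $|B|\ge2$. For $v\in B$, let $N[v]$ consist of $v$ and its neighbors in the induced subgraph $H[B]$, and set

$$
P_v(z)=\prod_{k\in N[v]}(z+k)\in\mathbb F_p[z].
$$

**Lemma 1** *If $\{i,j\}$ is an edge of $H[B]$, then*

$$
|N[i]\cap B'|=|N[j]\cap B'|,\qquad|N[i]\cap B''|=|N[j]\cap B''|,
$$

*and $P_i(z)=P_j(z)$ for $z\in\{i,j\}$.*

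*Proof* Since $x_{ij}=1$, we have $g_{ijk}(\boldsymbol x)=x_{jk}-x_{ik}=-g_{jik}(\boldsymbol x)$. Both $N[i]$ and $N[j]$ contain $i$ and $j$. The constraints for $(i,j)$ and $(j,i)$ therefore give

$$
\sum_{k\in N[i]}w(k)=\sum_{k\in N[j]}w(k)\qquad\text{for all }w\in\mathcal F(B,\{i,j\}).
$$

The indicator functions yield the first two equalities. For $z\in\{i,j\}$, recombining the digits shows that $\operatorname{ind}(z+k)$ has the same sum over $N[i]$ as over $N[j]$. Raising $\gamma$ to this sum gives $P_i(z)=P_j(z)$. □

One edge compares two polynomials at only two points. A clique, however, supplies one point for each of its vertices, and the blocks guarantee a clique that is large enough.

**Lemma 2** *If $H[B']$ and $H[B'']$ are disjoint unions of cliques, then so is $H[B]$.*

*Proof* Let $Q$ be the vertex set of a component of $H[B]$. By Lemma 1, the numbers $\alpha=|N[v]\cap B'|$ and $\beta=|N[v]\cap B''|$ do not depend on $v\in Q$. Exchanging the roles of $B'$ and $B''$ if necessary, assume $\alpha\ge\beta$. Then $\alpha\ge1$, so there is a vertex $u\in Q\cap B'$. By hypothesis, $C=N[u]\cap B'$ is a clique, and $|C|=\alpha$.

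We claim that

$$
v\in Q\ \text{ and }\ C\subseteq N[v]\quad\Longrightarrow\quad N[v]=N[u].\tag{2}
$$

Each $z\in C$ is equal or adjacent to $v$, and also equal or adjacent to $u$. Hence $P_v(z)=P_z(z)=P_u(z)$ by Lemma 1. The common factor $\prod_{k\in C}(z+k)$ is nonzero in $\mathbb F_p$, because $2\le z+k\le2n<p$. Thus the polynomials

$$
\prod_{k\in N[v]\setminus C}(z+k)\qquad\text{and}\qquad\prod_{k\in N[u]\setminus C}(z+k)
$$

agree at $\alpha$ distinct points of $\mathbb F_p$. Both are monic of degree $\beta\le\alpha$, so they are equal and have the same roots. Distinct vertices are distinct modulo $p$, and (2) follows.

Since $C$ is a clique, (2) gives $N[z]=N[u]$ for every $z\in C$. Consequently, every $v\in N[u]$ satisfies $C\subseteq N[v]$, and a second application of (2) gives $N[v]=N[u]$. Hence $Q=N[u]$, and $Q$ is a clique. □

We can now state the main theorem.

**Theorem 1** *For every integer $W\ge1$, the formulations* (P) *and $(\mathrm{AP}_W)$ have the same feasible solutions, and hence the same optimal solutions. The latter has at most $4(1+\ell)n(n-1)$ aggregated constraints, with multipliers in $\{0,\dots,W\}$.*

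*Proof* Starting from blocks of size one, Lemma 2 shows inductively that $H[B]$ is a disjoint union of cliques for every block $B$. The case $B=V$ is the first assertion.

Next, we have

$$
|B'|(|B'|-1)+|B''|(|B''|-1)\le\tfrac12|B|(|B|-1).
$$

Summing over the levels of the recursion gives $\sum_B|B|(|B|-1)\le2n(n-1)$. Each ordered pair in each block contributes $2+2\ell$ constraints. □

For $W=4n$ there are at most $8n(n-1)$ constraints, with multipliers below $4n$. For $W=1$ there are $O(n^2\log n)$ constraints, each a plain sum of transitivity constraints.

Larger multipliers allow a single constraint per edge. Consider

$$
\begin{array}{lll}
\text{(EP): max.}&\displaystyle\sum_{i<j}c_{ij}x_{ij}\\
\text{s. t.}&\displaystyle\sum_{k<i\text{ or }k>j}\lambda_{ij,k}\,g_{ijk}(\boldsymbol x)+\sum_{i<k<j}\lambda_{ij,k}\,g_{jik}(\boldsymbol x)\le0&\text{for all }i<j,\\
&x_{ij}\in\{0,1\}&\text{for all }i<j.
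\end{array}
$$

On a triple $i<j<k$, the rows of $\{i,j\}$, $\{j,k\}$ and $\{i,k\}$ receive the constraints with centers $j$, $k$ and $i$, respectively. So every transitivity constraint occurs in exactly one row, which belongs to one of its legs.

**Theorem 2** *The formulations* (P) *and* (EP) *have the same feasible solutions*

(a) *if $\lambda_{ij,k}=2^{n-k}$;*

(b) *with probability at least $1-2/n^2$, if $\lambda_{ij,k}=\lambda_{\{i,j,k\}}$, where one number is drawn for each triple, independently and uniformly from $\{1,\dots,n^{10}\}$.*

*Proof* When $x_{ij}=1$, the term of index $k$ in the row of $\{i,j\}$ is $\pm\lambda_{ij,k}(x_{jk}-x_{ik})$.

(a) Suppose that a 0-1 vector $\boldsymbol x$ violates a transitivity constraint, and choose one whose three vertices have the least sum. Let it be the term of index $k$ in the row of $\{i,j\}$, so that $x_{ij}=1$. For $h<k$ outside $\{i,j\}$ we have $x_{ih}=x_{jh}$, since otherwise $\{i,j,h\}$ would carry a violated constraint. The left-hand side of the row is therefore at least $2^{n-k}-\sum_{h=k+1}^n2^{n-h}>0$.

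(b) Fix a connected, noncomplete graph $J$ on a subset of $V$. We bound the probability that $J$ is a component of $H$ for some feasible solution of (EP). In that event, the values of the rows of the edges of $J$ depend only on $J$ and the multipliers.

Call an edge of $J$ *active* if its ends have different closed neighborhoods, and let $s\ge2$ be the number of active edges. The active edges are exactly those lying in a triple that contains exactly two edges of $J$. Such a triple $\tau$ contributes $\lambda_\tau$ to the row of one of these two edges and $-\lambda_\tau$ to the row of the other. No other triple contributes to these rows. The left-hand sides of the $s$ active rows thus sum to zero, and feasibility forces each of them to be zero.

This is a system of $s$ linear equations in the $\lambda_\tau$. Its matrix has no zero row and has at most two nonzero entries per column. The supports of the columns in a column basis must cover all rows, so the rank is at least $s/2$. Once the nonbasic variables are fixed, at most one choice of the basic variables solves the system. Hence it holds with probability at most $n^{-5s}$.

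Every vertex of $J$ meets an active edge, since otherwise its closed neighborhood would be a complete component. So $J$ has at most $2s$ vertices. Moreover, $J$ is determined by its active edges and by the partition of its vertices into classes with equal closed neighborhoods. There are thus at most $n^{2s}\cdot n^{2s}$ graphs $J$ for each $s$. The probability that any of them occurs is at most $\sum_{s\ge2}n^{-s}\le2/n^2$. □

Aggregation can also exploit the signs of the weights. Let $m_+$ be the number of edges of nonnegative weight.

**Corollary 1** *Every instance has an explicit formulation with the same optimal solutions as* (P) *and at most $\min\{\binom n2,2m_+\}$ aggregated constraints, whose multipliers are integers not exceeding $2^n$.*

*Proof* The bound $\binom n2$ is Theorem 2(a). For the other bound, impose

$$
\sum_{k\ne i,j}2^kg_{ijk}(\boldsymbol x)\le0\qquad\text{and}\qquad\sum_{k\ne i,j}2^kg_{jik}(\boldsymbol x)\le0
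$$

for every edge with $c_{ij}\ge0$. If $x_{ij}=1$, uniqueness of binary expansions gives $x_{ik}=x_{jk}$ for all $k\ne i,j$. So, whatever the value of $x_{ij}$, all transitivity constraints with leg $\{i,j\}$ hold. The 0-1 solutions are therefore those of (RP), which has the same optimal solutions as (P) by [14, Theorem 1]. □

In comparison, (RP) has at least $(n-2)m_+$ constraints, because each edge is a leg of $2(n-2)$ constraints and each constraint has two legs.

### 2.2 Aggregated constraints in linear programming relaxation

Aggregation may weaken the linear programming relaxation. Standard arguments restore the bound without increasing the order of the number of constraints. The added constraints depend on $c$ and are found by solving linear programs.

**Proposition 1** *Let $c$ be rational, and take any formulation of Sect. 2.1. In polynomial time, one can add at most $\binom n2$ transitivity constraints so that its relaxation has the optimal value of $(\overline{\mathrm P})$. If $(\overline{\mathrm P})$ has a unique optimal solution, one can add at most $2\binom n2$ so that the relaxation has the same unique optimal solution.*

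*Proof* Put $D=\binom n2$. Starting from $(\overline{\mathrm P})$, delete transitivity constraints one at a time as long as the optimal value, or in the second case the unique optimal solution $\boldsymbol x^*$, is preserved. Each test takes polynomially many linear programs. We end with an inclusionwise minimal family.

In the first case, a basic optimal dual solution has at most $D$ nonzero entries. By minimality, the family has at most $D$ members.

In the second case, uniqueness means that $-c$ and the outer normals of the constraints tight at $\boldsymbol x^*$, bounds included, positively span $\mathbb R^D$. Every finite set that positively spans $\mathbb R^D$ has a positively spanning subset of size at most $2D$ (Steinitz's theorem; see [5]). By minimality, the family has at most $2D$ members.

Aggregated constraints are valid for $(\overline{\mathrm P})$, so adding them to this family preserves both conclusions. □

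### 2.3 Optimality of the number of aggregated constraints

Let $n\ge6$ and $m=\lfloor n/3\rfloor$. A *hexagon* is the incidence vector of a cycle of length six, which we identify with its edge set. An inequality *cuts* a vector that violates it.

Consider an aggregated constraint with multipliers in $\{0,\dots,W\}$. Its *support* is the set of triples that carry a nonzero multiplier. An edge is *heavy* if it lies in at least $6W+4$ triples of the support. A triple of the support is *light* if it contains no heavy edge.

**Lemma 3** *If such a constraint cuts a hexagon $X$, then all its heavy edges belong to $X$, and it has at most $42W+17$ light triples.*

*Proof* The hexagon violates six transitivity constraints, which contribute at most $6W$ to the left-hand side. A triple of the support containing no edge of $X$ contributes at most $-1$. Hence there are at most $6W-1$ such triples.

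An edge outside $X$ lies in at most four triples that contain an edge of $X$, so it cannot be heavy. A light triple contains either no edge of $X$ or a nonheavy edge of $X$. The number of light triples is thus at most $(6W-1)+6(6W+3)$. □

**Theorem 3** *Let $n\ge6$, and consider a description with $R$ inequalities.*

(a) *In all cases, $R\ge\lfloor n/4\rfloor\,(n-2\lfloor n/4\rfloor)$.*

(b) *If the inequalities are aggregated constraints, then $R\ge\binom n2$.*

(c) *If, in addition, all multipliers lie in $\{0,\dots,W\}$, then*

$$
R\ge\frac{m^2\log m}{100\log(W+1)}.
$$

*Proof* (a) Fix a matching $M$ with $\lfloor n/4\rfloor$ edges. For $e\in M$ and an unmatched vertex $j$, let $S_{j,e}$ be the two edges joining $j$ to the ends of $e$. The incidence vector of $(M\setminus\{e\})\cup S_{j,e}$ is infeasible for (P).

Take two such vectors, for $(j,e)\ne(j',e')$. If $e\ne e'$, their sum equals the sum of the incidence vectors of $(M\setminus\{e'\})\cup S_{j,e}$ and $(M\setminus\{e\})\cup S_{j',e'}$, both of which are feasible. If $e=e'$, then $S_{j,e}\cup S_{j',e}$ is a cycle of length four, so their sum is a sum of two matchings. In either case no valid inequality cuts both vectors, and (a) follows.

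(b) For a transitivity constraint $T$, let $\boldsymbol z^T$ be the incidence vector of its two legs. Each $\boldsymbol z^T$ must be cut. Suppose that one aggregated constraint cuts $\boldsymbol z^T$ and $\boldsymbol z^{T'}$, where $T\ne T'$. It then cuts their midpoint, which must therefore violate a transitivity constraint.

This requires a coordinate larger than $1/2$, so $T$ and $T'$ share a leg. They also lie on different triples, since otherwise the midpoint would be the average of an edge and a triangle. A family of pairwise intersecting two-element sets has a common element or has only three members. Hence one inequality cuts at most $\max\{n-2,3\}=n-2$ of these vectors, and $R\ge3\binom n3/(n-2)=\binom n2$.

(c) Call a row *relevant* if it cuts some hexagon. A relevant row with exactly one heavy edge is *attached* to that edge. The *special* triples of a relevant row are its light triples and, if it has two or more heavy edges, one further triple chosen among the ends of these edges. By Lemma 3, each relevant row has at most $60W$ special triples.

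Fix disjoint sets $V_1,V_2,V_3\subseteq V$ of size $m$, and fix an order of the rows. We give each triple in $V_1\times V_2\times V_3$ a word as its *color*. Go through its three edges in the order $V_1V_2$, $V_2V_3$, $V_3V_1$, and for each edge go through the rows attached to it. For each such row, write one letter. The letter records which of the three edges is being read, and the row's multipliers for the three constraints on the triple, ordered by the part containing the center. The alphabet has $3(W+1)^3$ letters.

Put $q=2R/m^2$, so that $q\ge2$ by (b). The total length of the $m^3$ words is at most $mR$. Hence at least half of them have length at most $q$. The number of possible words of length at most $q$ is at most $(3(W+1)^3+1)^q\le(W+1)^{5q}$. Some color class therefore has density

$$
\delta\ge\tfrac12(W+1)^{-5q}.
$$

Consider the tuples $(v_1,\dots,v_6)$ with $v_h,v_{h+3}\in V_h$ for $h=1,2,3$. Call a tuple *uniform* if all triples in $\{v_1,v_4\}\times\{v_2,v_5\}\times\{v_3,v_6\}$ lie in this class. Applying the Cauchy–Schwarz inequality once in each of the three coordinates shows that there are at least $\delta^8m^6$ uniform tuples. At most $3m^5$ tuples have a repeated vertex.

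Take a uniform tuple with six distinct vertices, and a row that cuts its hexagon $X=v_1v_2\cdots v_6v_1$. We claim that the tuple contains a special triple of this row.

Suppose not. By Lemma 3, the row then has at most one heavy edge. One of the six triples of consecutive vertices of $X$ lies in the support, and it is not light. So the row is attached to an edge $\{v_h,v_{h+1}\}$ of $X$, with indices taken modulo 6. Of the six consecutive triples, only $\{v_{h-1},v_h,v_{h+1}\}$ and $\{v_h,v_{h+1},v_{h+2}\}$ can lie in the support.

These two triples have the same color. The row therefore has the same multipliers $\mu_1,\mu_2,\mu_3$ on both, for the constraints centered at $v_h$, at $v_{h+1}$ and at the third vertex. Their contribution at $X$ is

$$
(\mu_1-\mu_2-\mu_3)+(\mu_2-\mu_1-\mu_3)\le0.
$$

All other contributions are nonpositive, so the row does not cut $X$. This contradiction proves the claim.

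Any three given vertices occur together in at most $8m^3$ tuples. It follows that

$$
\delta^8m^6\le3m^5+480WRm^3=(3+240Wq)m^5.
$$

Using $W\ge1$ and $q\ge2$, we obtain

$$
m\le2^{16}Wq\,(W+1)^{40q}\le(W+1)^{41q+17}\le(W+1)^{50q}.
$$

Taking logarithms and substituting $q=2R/m^2$ proves (c). □

Theorems 1, 2(b) and 3 together give (1).

### 2.4 The limit of removing redundant constraints

We return to the setting of [11,14,16], where each transitivity constraint is either kept or removed. Choose $t\in\{1,\dots,n\}$ so that every edge of nonpositive weight has an end in $\{1,\dots,t\}$. The choice $t=n$ is always possible. Let $(\mathrm{OP}_t)$ be obtained from (P) by keeping only

$$
\begin{cases}
T(u,r,v)&\text{for }r\le t,\ r<u<v,\ c_{uv}\le0,\\
T(r,u,v)\text{ and }T(r,v,u)&\text{for }r\le t,\ r<u<v,\ c_{uv}\ge0.
\end{cases}
$$

For nonzero weights, at most $2\bigl(\binom n3-\binom{n-t}3\bigr)\le2\binom n3$ constraints remain. For arbitrary weights, $O(tn^2)$ remain. After renumbering the vertices, this gives one answer to the question in [16], for instances whose nonpositive edges have a small vertex cover.

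Write $\boldsymbol d=\boldsymbol 1-\boldsymbol x\in[0,1]^E$, so that $T(i,j,k)$ becomes $d_{ik}\le d_{ij}+d_{jk}$. The three constraints on $\{r,u,v\}$ say exactly that

$$
d_{uv}\in I^r_{uv}:=\bigl[\,|d_{ru}-d_{rv}|,\ d_{ru}+d_{rv}\,\bigr].
$$

Define $\boldsymbol d^r$ by moving each $d_{uv}$ with $u,v\ne r$ to the nearest point of $I^r_{uv}$. This vector lies in $[0,1]^E$, is integral if $\boldsymbol d$ is, and satisfies all constraints involving $r$.

**Lemma 4** *Every transitivity constraint satisfied by $\boldsymbol d$ is satisfied by $\boldsymbol d^r$.*

*Proof* Let $d_{ik}\le d_{ij}+d_{jk}$ with $r\notin\{i,j,k\}$. If $d_{ik}$ was raised, then

$$
d^r_{ik}=|d_{ri}-d_{rk}|\le|d_{ri}-d_{rj}|+|d_{rj}-d_{rk}|\le d^r_{ij}+d^r_{jk}.
$$

If $d_{ij}$ was lowered, then

$$
d^r_{ij}+d^r_{jk}\ge(d_{ri}+d_{rj})+(d_{rk}-d_{rj})\ge d^r_{ik}.
$$

The case where $d_{jk}$ was lowered is symmetric. In the remaining case, the inequality is inherited from $\boldsymbol d$. □

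**Theorem 4** *The formulations* (P) *and $(\mathrm{OP}_t)$ have the same optimal solutions, and so do their linear programming relaxations.*

*Proof* Let $\boldsymbol x$ be optimal for $(\mathrm{OP}_t)$ or for its relaxation. It is enough to prove that $\boldsymbol d$ satisfies all transitivity constraints.

We first show, by induction on $r\le t$, that all constraints involving $r$ hold. By the induction hypothesis, $\boldsymbol d^r$ differs from $\boldsymbol d$ only on pairs with $r<u<v$. If $d_{uv}$ is lowered, then $\boldsymbol d$ violates $T(u,r,v)$, so $c_{uv}>0$. If it is raised, then $\boldsymbol d$ violates $T(r,u,v)$ or $T(r,v,u)$, so $c_{uv}<0$. Every change thus strictly improves the objective value. Since $\boldsymbol d^r$ is feasible by Lemma 4, we get $\boldsymbol d^r=\boldsymbol d$, which completes the induction.

Now let $t<u<v$. We have $c_{uv}>0$, and $d_{uv}$ occurs only in constraints on triples $\{r,u,v\}$ with $r\le t$. It lies in all the intervals $I^r_{uv}$ with $r\le t$, so optimality gives $d_{uv}=\max_{r\le t}|d_{ru}-d_{rv}|$. These values satisfy the triangle inequalities on $\{t+1,\dots,n\}$. □

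To show that $2\binom n3$ is asymptotically best possible, we first construct an auxiliary instance. A path $s,u,v,s'$ is *critical* if the total weight of its three edges exceeds the optimal value of CPP on its four vertices. The incidence vector of this path violates only $T(s,u,v)$ and $T(u,v,s')$.

**Lemma 5** *For every sufficiently large integer $\rho$, there are weights $b_e\in\{-6\}\cup(0,1)$ on a complete graph with $\rho^3$ vertices with the following property. Any family $\mathcal K$ of transitivity constraints that contains $T(s,u,v)$ or $T(u,v,s')$ for every critical path $s,u,v,s'$ satisfies*

$$
|\mathcal K|\ge2\binom{\rho^3}3-4\rho^8.
$$

*Proof* Split the vertices into $\rho$ groups of size $\rho^2$. Give weight $-6$ to edges within a group, and independent uniform weights in $(0,1)$ to all other edges. Each vertex orders every other group by the weights of its edges to that group.

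The probability that some two vertices induce the same order on some $4\rho$ vertices of a group containing neither of them is at most

$$
\rho^7\binom{\rho^2}{4\rho}\frac1{(4\rho)!}\le\rho^7\left(\frac{e^2}{16}\right)^{4\rho}<1.
$$

Fix weights for which this does not happen and the positive weights are distinct.

Let $s,s'$ lie in one group, and let $u,v$ lie in two further distinct groups. Suppose that $b_{su}>b_{s'u}$ and $b_{s'v}>b_{sv}$. Then $s,u,v,s'$ is critical. Indeed, a partition of these four vertices that joins $s$ and $s'$ has negative weight. Any other partition has weight at most one of

$$
b_{su}+b_{uv}+b_{sv},\qquad b_{s'u}+b_{uv}+b_{s'v},\qquad b_{su}+b_{s'v},\qquad b_{sv}+b_{s'u},
$$

and each of these is less than $b_{su}+b_{uv}+b_{vs'}$.

For an edge $\{u,v\}$, let $D_{uv}$ be the set of vertices $s\ne u,v$ for which neither $T(s,u,v)$ nor $T(s,v,u)$ belongs to $\mathcal K$. Suppose that $u$ and $v$ are in different groups. By the preceding paragraph, they induce the same order on the intersection of $D_{uv}$ with any third group. Hence $|D_{uv}|\le2\rho^2+4\rho\cdot\rho=6\rho^2$. Fewer than $\rho^5/2$ edges lie within groups, and for these $|D_{uv}|\le\rho^3$. Therefore $\sum_{\{u,v\}}|D_{uv}|\le4\rho^8$.

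Any two constraints on a triple share exactly one leg. A triple from which $j$ constraints are missing thus contributes $\binom j2\ge j-1$ to this sum. So at most $\binom{\rho^3}3+4\rho^8$ constraints are missing in total. □

**Theorem 5** *There are instances with $n$ vertices and nonzero weights for which every family of transitivity constraints preserving the optimal value of* (P) *has at least $(2-o(1))\binom n3$ members, as $n\to\infty$.*

*Proof* Fix $\rho$, and let $U$ be the vertex set in Lemma 5. For large $n$, put

$$
L=\left\lfloor\Bigl(n-1-\tbinom{|U|}4\Bigr)\Big/|U|\right\rfloor,\qquad M=6n^2.
$$

The instance has $L$ copies of each vertex of $U$, a *hub* $h$, a *selector* $y_Q$ for each four-element set $Q\subseteq U$, and padding vertices that bring the total to $n$. The weights are as follows.

| Edge | Weight |
|---|---|
| copies of distinct $u,v\in U$ | $b_{uv}$ |
| two copies of one vertex | $-2M$ |
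| $h$ and a copy | $(2L-1)M$ |
| $y_Q$ and a copy of a vertex of $Q$ | $-2M$ |
| $h$ and $y_Q$ | $Z-f_Q$ |
| two selectors | $-2Z$ |
| all other edges | $-1$ |

Here $Z$ is a large number. The value $f_Q$ is the largest weight of a partition of the copies, $h$ and $y_Q$ in which $h$ and $y_Q$ share a part, not counting the edge $\{h,y_Q\}$. It does not depend on $Z$.

We first describe the partitions attaining $f_Q$. Suppose that the part of $h$ contains $z$ copies of $u$. Within this part, the weights defined through $M$ on edges incident with these copies sum to

$$
\begin{cases}
M\bigl(L^2-(L-z)^2\bigr)&\text{if }u\notin Q,\\
M\bigl((L-1)^2-(L-1-z)^2\bigr)&\text{if }u\in Q.
\end{cases}
$$

In the other parts, the weights defined through $M$ contribute at most zero. They contribute exactly zero when all the displayed expressions are maximal. The weights $b_{uv}$ and $-1$ have total absolute value less than $M/2$. Hence, in a partition attaining $f_Q$, the part of $h$ omits exactly one copy of each vertex of $Q$ and no other copy. Copies of a vertex are interchangeable, so the four omitted copies can be prescribed arbitrarily.

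Now consider the whole instance. Padding vertices, and selectors outside the part of $h$, can be made singletons without loss. If the part of $h$ contains $j$ selectors, the weight is at most $(j-j(j-1))Z$ plus a constant independent of $Z$. The coefficient of $Z$ is nonpositive unless $j=1$. If $y_Q$ is the only selector in that part, the best weight is $(Z-f_Q)+f_Q=Z$. For large $Z$, all weights are therefore nonzero, the optimal value is $Z$, and this value is attained for every $Q$.

Let $\mathcal K$ preserve the optimal value. Take a critical path in $U$, with vertex set $Q$, and any copies of its four vertices. Some optimal partition separates these four copies from all other vertices. Replacing its edges among them by the path gives a 0-1 vector of weight greater than $Z$. This vector violates only the two constraints of the path, so $\mathcal K$ contains one of them.

Thus Lemma 5 applies to each of the $L^{|U|}$ sets consisting of one copy of every vertex of $U$. A constraint lies in at most $L^{|U|-3}$ of these sets. Consequently,

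$$
|\mathcal K|\ge L^3\left(2\binom{\rho^3}3-4\rho^8\right).
$$

As $n\to\infty$, the ratio of the right-hand side to $\binom n3$ tends to $2-O(1/\rho)$. Since $\rho$ can be arbitrarily large, the theorem follows. □

## 3 Comparison of formulation sizes

Table 1 compares the numbers of constraints for the six largest instances in [14]. The columns (P) and (RP) are taken from that paper. The last two columns are evaluated from Theorems 1 and 2.

**Table 1** Numbers of constraints

| Instance | $n$ | (P) | (RP) | $(\mathrm{AP}_{4n})$, at most | (EP) |
|---|---|---|---|---|---|
| LEE | 70 | 164,220 | 133,174 | 38,640 | 2,415 |
| Human | 132 | 1,123,980 | 451,098 | 138,336 | 8,646 |
| UNO1b | 139 | 1,313,967 | 910,908 | 153,456 | 9,591 |
| UNO2b | 145 | 1,492,920 | 1,310,497 | 167,040 | 10,440 |
| UNO1a | 158 | 1,934,868 | 1,161,623 | 198,448 | 12,403 |
| UNO2a | 158 | 1,934,868 | 1,542,583 | 198,448 | 12,403 |

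We have not run solver experiments and make no claim about computation times. The aggregated rows are longer than transitivity constraints, and the number of nonzero coefficients remains cubic. The multipliers of (EP) also call for exact arithmetic, whereas those of $(\mathrm{AP}_W)$ can be as small as 0 and 1.

## 4 Concluding remarks

We determined how far the standard formulation can be shortened in the worst case, both by removal and by aggregation. For nonzero weights, the worst-case fraction of transitivity constraints that must be kept tends to $2/3$. Aggregation preserves all 0-1 solutions with $\binom n2$ constraints, which is the exact minimum for $n\ge6$, and (1) gives the price of small multipliers up to a constant factor.

Two questions remain. The first is whether exactly $\binom n2$ constraints can be reached with explicit multipliers of polynomial magnitude. Theorem 2(b) uses random ones, and Theorem 1 loses a constant factor. The second is whether the constraints of $(\mathrm{AP}_W)$ are useful in a branch-and-cut algorithm when combined with the transitivity constraints of Proposition 1.
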